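# Nearly Quadratic Error at the Maximal Breakdown Point of Regression With Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variant of least median of squares regression stays bounded when $[(n-p)/2]$ of the $n$ observations are replaced, where $p$ is the number of parameters. This article asks how small the bound can be made when both the estimator and the design may be chosen freely. A pigeonhole argument shows that the worst-case error is at least of order $n$ times the noise level, and this order is attained for $p=2$. Here the exponent is nearly doubled in high dimensions. Given $\varepsilon>0$ and $s\ge0$, fix a sufficiently large $p$ and let $n$ be large. If $(n-p-s)/2$ or more responses may be replaced, then on every design in the unit ball every estimator has worst-case error at least $n^{2-\varepsilon}$ times the noise level. The underlying geometric result is that some $p+s$ of the design points always lie within $n^{-2+\varepsilon}$ of a hyperplane through the origin. No explicit value is obtained for the dimension at which this begins.

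KEY WORDS: Breakdown point; Least median of squares; Maximum bias; Optimal design; Motzkin–Schmidt problem.

## 1. INTRODUCTION

Consider the linear model $y_i=x_i\theta+e_i$ $(i=1,\dots,n)$, where the $x_i$ are row vectors of dimension $p$. The finite-sample breakdown point of Donoho and Huber (1983) records how many observations must be replaced before an estimator becomes unbounded. Siegel (1982) showed that about one half can be tolerated. Rousseeuw (1984) achieved this equivariantly with the *least median of squares* (LMS) estimator. He also proved that no regression equivariant estimator survives more than $[(n-p)/2]$ replacements, and that a variant of the LMS survives that many when the data are in general position. (Brackets denote the integer part.)

The proof of Rousseeuw's Theorem 1 gives more than boundedness. It shows that the estimate moves by less than
$$2(\|\theta\|+M/\rho), \tag{1.1}$$
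where $\theta$ is the original fit and $M$ is its largest absolute residual. The number $2\rho$ is the smallest distance within which a hyperplane through the origin can pass by $p$ of the $x_i$. General position makes $\rho$ positive but says nothing about its size. One may therefore hope to improve (1.1) by changing the estimator or by placing the $x_i$ well.

Changing the estimator does not help. At the maximal amount of contamination, every estimator has worst-case error at least of order $M/\rho$ (Lemma 1). The question is thus how large $\rho$ can be for $n$ points in the unit ball. Projecting them on a plane and sorting them by angle gives
$$\rho=O(1/n). \tag{1.2}$$
This is sharp for $p=2$. For $p=3$ we arrive at the strip problem of Motzkin and Schmidt, who asked whether any $n$ points of the unit square include three in a strip of width $o(1/n)$; see Beck (1990). A recent construction has no three points in a strip narrower than $n^{-3/2+o(1)}$ ("On the Motzkin–Schmidt Strip Problem" 2026). In higher dimensions, Zakharov (2022) obtained strong bounds for the smallest *volume* of a simplex spanned by the points, but a small volume may come from many moderately small heights. I have found no published improvement of the exponent in (1.2) that holds for all designs.

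In this article it is shown that the exponent 1 in (1.2) can be replaced by any number below 2, provided that $p$ is large enough. The same holds when the hyperplane must pass by any fixed number of additional points. Consequently, giving up a bounded number of outliers does not avoid the nearly quadratic error in high dimensions. Section 2 states the results, Section 3 compares them with particular designs, and Section 4 discusses related work and the limits of the method.

## 2. BOUNDS FOR ALL ESTIMATORS AND ALL DESIGNS

Let $X=(x_1,\dots,x_n)$ be a design and let $M>0$. A sample is *$m$-compatible* with $\theta$ if it arises from observations $(x_i,y_i)$ with $|y_i-x_i\theta|\le M$ by replacing at most $m$ of them arbitrarily. The *worst-case error* of an estimator $T$ is
$$b(m;T,X)=\sup\{\|T(Z)-\theta\|;\ \theta\in\mathbb R^p,\ Z \text{ is } m\text{-compatible with }\theta\}. \tag{2.1}$$
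The estimator may depend on $X$, $M$, and $m$, and it need not be equivariant. For $1\le k\le n$ put
$$\rho_k(X)=\min_{\|v\|=1}\ \min_{|S|=k}\ \max_{i\in S}|x_iv|, \tag{2.2}$$
so that the constant in (1.1) is $\rho=\rho_p/2$.

Let $T_m$ minimize the $(n-m)$th smallest squared residual. When $n-p$ is even and $m=(n-p)/2$, this is the variant of the LMS in Remark 1 of Rousseeuw (1984). The first lemma is a quantitative form of his arguments, and no novelty is claimed for it. All proofs are in the Appendix.

*Lemma 1.* Let $k=n-2m\ge1$. If $\rho_k(X)=0$, then every estimator has infinite worst-case error. Otherwise
$$\frac{M}{\rho_k(X)}\le\inf_T b(m;T,X)\le b(m;T_m,X)\le\frac{2M}{\rho_k(X)}.$$
The lower bounds hold even when only responses are replaced.

The main result is geometric.

*Theorem 1.* For every $\varepsilon>0$ and every integer $s\ge0$ there is a $p_0$ with the following property. If $p\ge p_0$ and $n\ge n_0(p,\varepsilon,s)$, then every design with all $\|x_i\|\le1$ satisfies
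$$\rho_{p+s}(X)\le n^{-2+\varepsilon}. \tag{2.3}$$
Moreover, some $p$ of its rows form a matrix with $s+1$ singular values that are at most $n^{-2+\varepsilon}$.

Its statistical consequence can be stated for the coefficients or, without any normalization of the design, for the fitted values.

*Theorem 2.* For every $\varepsilon>0$ and every integer $s\ge0$ there is a $p_0$ with the following property. Let $p\ge p_0$, $n\ge n_0(p,\varepsilon,s)$, and $m\ge(n-p-s)/2$, and let $T$ be any estimator.

(a) If all $\|x_i\|\le1$, then $b(m;T,X)\ge Mn^{2-\varepsilon}$.

(b) For every design of rank $p$, there are a $\theta$ and an $m$-compatible sample $Z$ such that
$$\max_i|x_i(T(Z)-\theta)|\ge Mn^{2-\varepsilon}.$$

Both parts hold even when only responses are replaced.

*Remark 1.* For a model with intercept, take $x_i=(u_i,1)/\sqrt p$ with $u_i\in[0,1]^d$ and $d=p-1$. The width $w_k$ of the narrowest slab containing $k$ of the $u_i$ satisfies
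$$\rho_k\le w_k\le8p\rho_k. \tag{2.4}$$
Hence, for $d$ large in terms of $\varepsilon$ and $s$, and $n$ large, any $n$ points of the unit cube include $d+1+s$ points in a slab of width $n^{-2+\varepsilon}$.

*Remark 2.* The conclusion is not caused by letting the $e_i$ be chosen unfavorably. Suppose that they are independent $N(0,\sigma^2)$, that $k=n-2m\ge1$, and that $\rho_k>0$. For every estimator there are then a $\theta$ and a way of replacing $m$ responses such that
$$P\big(\|T-\theta\|\ge\sigma/(2\sqrt k\,\rho_k)\big)\ge .3 .$$

Here is an outline of the proof of Theorem 1. Pigeonholing produces an approximate linear relation between two sets of $K$ rows, and it is most economical in a space of dimension about $2K$. Such a space is obtained by projecting out other rows. It is then full, so the argument cannot be repeated.

We therefore consider a design that is nearly optimal, and project out rows that already take part in nearly the strongest relations the design has. These rows cannot contribute much to a further relation, since that would create a stronger one. They can thus be removed from the new relation, which frees their dimensions for another round. A weighted count of sets of rows shows that each round makes definite progress as long as the optimal exponent is below 2.

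## 3. EXAMPLES

The first example shows how the dimension in Theorem 1 must depend on $s$. It is the usual random construction with deletions.

*Lemma 2.* For fixed $p\ge2$ and $s\ge0$ there is a $c>0$ such that, for every $n\ge p+s$, some design of $n$ unit vectors satisfies
$$\rho_{p+s}\ge c\,n^{-1-(p-2)/(s+1)}.$$

For $p=2$, Lemmas 1 and 2 give worst-case error of order $Mn$ at the maximal amount of contamination. For general $p$ they give $O(Mn^{3/2})$ once $n-2m\ge3p$. A sacrifice of about $p$ outliers therefore avoids the nearly quadratic error. Theorem 2 says that no sacrifice independent of $p$ will do so.

The second example has two regressors and an intercept. "On the Motzkin–Schmidt Strip Problem" (2026) constructs a sequence in the unit square such that every strip containing three of its first $n$ points has width at least $n^{-3/2+o(1)}$. By (2.4) and Lemma 1, the estimator $T_m$ has worst-case error at most $Mn^{3/2+o(1)}$ on this design for $m=[(n-3)/2]$. Theorem 1 shows that the construction has no counterpart with the same exponent in high dimensions.

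Table 1 collects these comparisons.

*Table 1. Bounds From (1.2), Theorem 2, and the Examples on the Exponent of $n$ in the Smallest Worst-Case Error, for $m=(n-p)/2$*

| $p$ | Lower bound | Upper bound |
|---|---|---|
| 2 | 1 | 1 |
| 3 | 1 | 3/2 |
| $p\ge p_0(\varepsilon)$ | $2-\varepsilon$ | $p-1$ |

## 4. RELATED APPROACHES

The maximum bias theory of Martin, Yohai, and Zamar (1989) and He and Simpson (1993) also measures the error of an estimator that has not broken down. There the regressors have a given distribution, the contaminated fraction is fixed below one half, and the sample is infinite. Theorem 2 concerns the last few observations before breakdown. It holds for every design, including those built for this purpose.

The closest methods come from Heilbronn's problem on simplices of small volume. Brass (2005) and Lefmann (2008) improved the simplest packing bound by further pigeonhole arguments. Zakharov (2022) found a small configuration, projected along its span, and repeated. In this way he showed that any $n$ points in $[0,1]^d$ span a simplex of volume $O(n^{-\log d+6})$. Lemma 3 below uses his idea of successive projections. Volumes multiply under this operation, whereas the smallest height need not decrease. The additional ingredients here are the recovery of dimensions in a nearly optimal design, (A.3), and the recursion (A.5) that it permits.

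Two limitations should be kept in mind. First, the proof is by contradiction and gives no usable value of $p_0$, so Theorem 2 limits what can be guaranteed but does not predict the error in a small regression. Second, I do not claim that 2 is the true limiting exponent. The recursion needs a weight exponent $\alpha$ that is larger than $1/2$ and smaller than the reciprocal of the optimal exponent, and this is where the argument stops. It does not decide whether the optimal exponent tends to infinity with $p$.

## APPENDIX

### Proof of Lemma 1

Choose $v$ and $S$ attaining (2.2), and split the other $2m$ indices into sets $I_+$ and $I_-$ of size $m$. Take $\lambda>0$ with $\lambda\rho_k\le M$. Put $y_i=0$ on $S$ and $y_i=\pm\lambda x_iv$ on $I_\pm$. This sample is $m$-compatible with both $\lambda v$ and $-\lambda v$, so every estimator errs by at least $\lambda$ for one of them. Take $\lambda=M/\rho_k$, or let $\lambda\to\infty$ if $\rho_k=0$.

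Now let $\rho_k>0$ and let $Z$ be $m$-compatible with $\theta$. The objective function of $T_m$ is at most $M^2$ at $\theta$. If it is at most $M^2$ at $\theta'$, then at least $n-2m$ unreplaced observations satisfy $|y_i-x_i\theta'|\le M$. For these, $|x_i(\theta'-\theta)|\le2M$, and hence $\|\theta'-\theta\|\le2M/\rho_k$. The continuous objective function therefore attains its minimum, and every minimizer obeys this bound. ∎

### Preliminaries for Theorem 1

A *configuration* in dimension $p$ is a list of $n\ge p$ vectors of norm at most 1 in a $p$-dimensional Euclidean space, any $p$ of which are linearly independent. For a set $S$ of indices, let $L(S)$ be the span of the corresponding vectors. For $i\in S$ put
$$d(i,S)=\operatorname{dist}\big(x_i,L(S\setminus\{i\})\big).$$
This number is at most 1 and does not increase when $S$ is enlarged. For all coefficients $c_j$,
$$|c_i|\,d(i,S)\le\Big\|\sum_{j\in S}c_jx_j\Big\|. \tag{A.1}$$

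If $|B|<p$, project the vectors with indices outside $B$ on $L(B)^\perp$. The result is a configuration in dimension $p-|B|$, which we call the configuration *modulo $B$*. Its distances are
$$d_B(i,S)=d(i,S\cup B).$$

Call a number $a\ge0$ *attainable* if the following holds for every integer $s\ge0$ and all sufficiently large $p$. There are $C$ and $n_0$ such that every configuration of $n\ge n_0$ vectors in dimension $p$ has a set $S$ and an $i\in S$ with
$$|S|\le p-s\qquad\text{and}\qquad d(i,S)\le Cn^{-a}.$$
Zero is attainable, and so is every nonnegative number smaller than an attainable one.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the dimension and the other fixed parameters, but not on $n$ or on the configuration.

*Lemma 3.* Let $a$ be attainable, $\ell\ge1$, and $s\ge0$. If $p$ is sufficiently large, and then $n$ is sufficiently large, every configuration has disjoint index sets $B$ and $Y$ such that
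$$|Y|=\ell,\qquad |B|+\ell\le p-s,\qquad \operatorname{dist}(x_j,L(B))\le Cn^{-a}\quad(j\in Y).$$

*Proof.* For $\ell=1$ this is the definition. Suppose that it holds for $\ell$ and every $s$. Choose $q\ge1$ such that the defining property of $a$, with $s+\ell$ in place of $s$, holds in all dimensions from $q$ on. The induction hypothesis gives $B$ and $Y$ with $|B|+\ell\le p-q$.

Modulo $B$, the vectors outside $B\cup Y$ form a configuration of at least $n/2$ vectors in dimension $p-|B|\ge q$. It has a set $S$ and an $i\in S$ with $|S|\le p-|B|-s-\ell$ and $d_B(i,S)\le Cn^{-a}$. The sets $B\cup(S\setminus\{i\})$ and $Y\cup\{i\}$ satisfy the assertion for $\ell+1$. ∎

The next lemma is the pigeonhole step. It improves all the distances in a set at once, apart from those of shared indices.

*Lemma 4.* Let $1\le K<D$. There are constants $c,C>0$, depending only on $K$ and $D$, with the following property. Take a configuration in dimension $D$, a number $0<\eta\le1$, and weights $w(U)\ge0$ on the index sets of size $K$. Call an ordered pair $(U,U')$ *linked* if
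$$d(i,U\cup U')\le C\eta\,d(i,U)\quad\text{for all } i\in U\setminus U',$$
and the same holds with $U$ and $U'$ interchanged. The case $U=U'$ is allowed. Then
$$\sum_{(U,U')\text{ linked}}w(U)w(U')\ge c\,\eta^{D-K}\Big(\sum_Uw(U)\Big)^2.$$

*Proof.* Let $W$ be a uniformly distributed subspace of dimension $D-K+1$. With probability one it meets each $L(U)$ in a line. By rotational invariance, that line is uniformly distributed in $L(U)$. Let
$$v_U=\sum_{i\in U}c_i(U)x_i$$
be a unit vector on it.

For $i\in U$, let $\nu_i$ be a unit vector in $L(U)$ orthogonal to $L(U\setminus\{i\})$. Then
$$|\langle v_U,\nu_i\rangle|=|c_i(U)|\,d(i,U).$$
The left side is distributed as the absolute value of one coordinate of a uniform unit vector in $\mathbb R^K$. Choose $\gamma=\gamma(K)>0$ so that it is below $\gamma$ with probability at most $1/(2K)$. Call $U$ *good* if $|c_i(U)|\,d(i,U)\ge\gamma$ for all $i\in U$. Each $U$ is good with probability at least $1/2$. We may therefore fix $W$ so that the good sets carry at least half of the total weight.

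Partition the unit sphere of $W$ into $O(\eta^{-(D-K)})$ cells of diameter at most $\eta$. Suppose that $U$ and $U'$ are good and that $v_U$ and $v_{U'}$ lie in the same cell. For $i\in U\setminus U'$, the coefficient of $x_i$ in $v_U-v_{U'}$ is $c_i(U)$. By (A.1),
$$d(i,U\cup U')\le\eta/|c_i(U)|\le\gamma^{-1}\eta\,d(i,U).$$
By symmetry the pair is linked, with $C=1/\gamma$. The Cauchy–Schwarz inequality, applied to the total weights of the good sets in the cells, completes the proof. ∎

### Proof of Theorem 1

Parts 1–4 show that every $a\in[0,2)$ is attainable. Part 5 deduces the theorem.

**1. Choice of a nearly optimal configuration.** Let $A$ be the supremum of the attainable numbers, and suppose that $A<2$. Put
$$g=\frac{2-A}{4},\qquad \alpha=\frac1{A+2g},\qquad \kappa=\frac{(2\alpha-1)g}{4},\qquad \tau=\frac\kappa4 .$$
Then $1/2<\alpha\le1$, $\kappa>0$, and $0<\tau<2g$.

The number $A+\tau$ is not attainable. Hence there is an $s$ such that, for arbitrarily large $p$, there are configurations with arbitrarily large $n$ satisfying
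$$d(i,S)>n^{-A-\tau}\quad\text{whenever } i\in S \text{ and } |S|\le p-s. \tag{A.2}$$
Fix this $s$. Choose positive integers $J>1/\kappa$ and $K_0\ge gs/\kappa$, and put
$$\ell=2^JK_0+s.$$

Next choose an attainable $a\ge A-\tau$. Fix a dimension $p$ in which such configurations exist and Lemma 3 applies to $a$ and $\ell$. From now on only $n$ grows.

Take a configuration satisfying (A.2). Apply Lemma 3, and enlarge $B$ by indices outside $Y$ if necessary. We obtain disjoint sets $B$ and $Y$ with
$$|Y|=\ell,\qquad |B|=p-\ell,\qquad \operatorname{dist}(x_j,L(B))\le Cn^{-A+\tau}\quad(j\in Y).$$
Let $I$ be the set of the remaining $n-p$ indices.

**2. Recovery of dimensions.** We claim that if $V\subset I$, $Y'\subset Y$, and $|V|+|Y'|\le\ell-s$, then
$$d_B(i,V)\le Cn^{2\tau}\,d_{B\cup Y'}(i,V)\qquad(i\in V). \tag{A.3}$$

Put $S=V\cup B\cup Y'$, so that $|S|\le p-s$. Let
$$r=x_i-\sum_{j\in S\setminus\{i\}}c_jx_j$$
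be the residual of the orthogonal projection of $x_i$ on $L(S\setminus\{i\})$. Then $\|r\|=d_{B\cup Y'}(i,V)$. By (A.1) and (A.2),
$$|c_j|\le n^{A+\tau}\|r\|\qquad(j\in Y').$$

Replace each $x_j$ with $j\in Y'$ by its projection on $L(B)$. This changes $r$ by a vector of norm at most
$$\ell\cdot n^{A+\tau}\|r\|\cdot Cn^{-A+\tau}.$$
The resulting vector is $x_i$ minus an element of $L((V\setminus\{i\})\cup B)$. This proves (A.3).

**3. A recursion.** For $U\subset I$ with $1\le|U|\le\ell-s$, define
$$w(U)=\prod_{i\in U}d_B(i,U)^{-\alpha},\qquad Q_K=\sum_{U\subset I,\ |U|=K}w(U).$$
By (A.2), each factor of $w(U)$ lies between 1 and $n^{\alpha(A+\tau)}\le n$. Therefore
$$c\,n^K\le Q_K\le n^{2K}\qquad(1\le K\le\ell-s). \tag{A.4}$$

Suppose that $2K\le\ell-s$. Choose $Y'\subset Y$ of size $\ell-2K-s$. Modulo $B\cup Y'$, the vectors indexed by $I$ form a configuration in dimension $D=2K+s$. Apply Lemma 4 to it, with $\eta=n^{-g}$ and the weights just defined.

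Let $(U,U')$ be a linked pair, and put $V=U\cup U'$ and $t=|U\cap U'|$. Since $|V|+|Y'|\le\ell-s$, inequality (A.3) applies. For $i\in U\setminus U'$ it gives
$$d_B(i,V)\le Cn^{2\tau}d_{B\cup Y'}(i,V)\le Cn^{2\tau-g}d_{B\cup Y'}(i,U)\le Cn^{2\tau-g}d_B(i,U).$$
The corresponding inequality holds for $i\in U'\setminus U$. For a shared index $i\in U\cap U'$, we use
$$d_B(i,U)\ge d_B(i,V)\qquad\text{and}\qquad d_B(i,U')\ge n^{-A-\tau}.$$

There are $2(K-t)$ unshared indices and $t$ shared ones. Multiplying the inequalities yields
$$w(U)w(U')\le C\,n^{-2\alpha(g-2\tau)(K-t)+\alpha(A+\tau)t}\,w(V).$$
Each $V$ is the union of at most $3^{2K}$ ordered pairs. Summing over the linked pairs and using Lemma 4, we find
$$n^{-g(K+s)}\,Q_K^2\le C\sum_{t=0}^{K}n^{-2\alpha(g-2\tau)(K-t)+\alpha(A+\tau)t}\,Q_{2K-t}. \tag{A.5}$$

**4. Iteration.** Suppose that $K_0\le K\le(\ell-s)/2$ and that $Q_K\ge c\,n^{\phi K}$ for some $\phi\ge1$. By (A.5) there is a $t\in\{0,\dots,K\}$ with $Q_{2K-t}\ge c\,n^\lambda$, where
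$$\begin{aligned}
\lambda&=2\phi K-g(K+s)+2\alpha(g-2\tau)(K-t)-\alpha(A+\tau)t\\
&=\phi(2K-t)+\{(2\alpha-1)g-4\alpha\tau\}K-gs+\{\phi-\alpha(A+2g)+3\alpha\tau\}t .
\end{aligned}$$
The last term is nonnegative, because $\alpha(A+2g)=1\le\phi$. Furthermore,
$$(2\alpha-1)g=4\kappa,\qquad 4\alpha\tau\le\kappa,\qquad gs\le\kappa K.$$
It follows that
$$\lambda\ge\phi(2K-t)+2\kappa K\ge(\phi+\kappa)(2K-t).$$
Thus some $K'$ with $K\le K'\le2K$ satisfies $Q_{K'}\ge c\,n^{(\phi+\kappa)K'}$.

By (A.4) we may start with $K=K_0$ and $\phi=1$. Since $\ell-s=2^JK_0$, the step can be carried out $J$ times. The sizes that occur may depend on the configuration, but they are bounded by $\ell$, so the constants do not. We arrive at some $K\le\ell-s$ with
$$Q_K\ge c\,n^{(1+J\kappa)K}.$$
As $J\kappa>1$, this contradicts the upper bound in (A.4) for large $n$. Hence $A\ge2$.

**5. Conclusion.** Let $\varepsilon$ and $s$ now be as in Theorem 1, where we may assume that $\varepsilon<1$. Both $\rho_{p+s}$ and the singular values of submatrices are continuous functions of the design. It therefore suffices to treat designs in which any $p$ rows are independent.

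Apply Lemma 3 with $a=2-\varepsilon/2$ and $\ell=s+1$. It gives a set $Y$ of $s+1$ rows within $Cn^{-a}$ of $L(B)$, where $B$ is disjoint from $Y$ and $|B|\le p-s-1$.

Enlarge $B$ to a set of $p-1$ indices outside $Y$, and let $v$ be a unit vector orthogonal to those rows. Then $|x_iv|\le Cn^{-a}$ for $p+s$ indices. This gives (2.3) for large $n$.

Alternatively, enlarge $B$ to exactly $p-s-1$ indices outside $Y$, and consider the square matrix with rows indexed by $B\cup Y$. Replacing the rows in $Y$ by their projections on $L(B)$ changes it by at most $C\sqrt{s+1}\,n^{-a}$ in operator norm. The new matrix has rank $p-s-1$. The $s+1$ smallest singular values of the original matrix are therefore at most $n^{-2+\varepsilon}$ for large $n$. ∎

### Proof of Theorem 2

The worst-case error is nondecreasing in $m$, so we may take $m=\lceil(n-p-s)/2\rceil$. Then $k=n-2m$ equals $p+s$ or $p+s-1$, and $\rho_k\le\rho_{p+s}$. Part (a) follows from Lemma 1 and Theorem 1.

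The assertion in (b) concerns all estimators and is unaffected by a linear change of parameters. Choose $p$ rows whose determinant has the largest absolute value, and change coordinates so that they become $p^{-1/2}$ times the standard basis vectors. By Cramer's rule, every coordinate of every row is then at most $p^{-1/2}$ in absolute value. Hence $\|x_i\|\le1$ for all $i$, and $\max_i|x_iv|\ge\|v\|/p$ for all $v$. Now apply (a) with $\varepsilon/2$, and take $n$ so large that $n^{\varepsilon/2}>p$. ∎

### Remarks 1 and 2 of Section 2

A slab $|uv'+v_0|\le w/2$ with $\|v'\|=1$ gives $\rho_k\le w$ after the vector $(v',v_0)$ is normalized. Conversely, let the unit vector $(v',v_0)$ attain $\rho_k$, so that $|u_iv'+v_0|\le\sqrt p\,\rho_k$ for $k$ indices.

If $\sqrt p\,\rho_k\le1/2$, then $|v_0|\le1/2+\sqrt p\,\|v'\|$. Together with $|v_0|+\|v'\|\ge1$, this gives $\|v'\|\ge1/(4\sqrt p)$. Therefore
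$$w_k\le2\sqrt p\,\rho_k/\|v'\|\le8p\rho_k.$$
If $\sqrt p\,\rho_k>1/2$, then $w_k\le1\le8p\rho_k$. This proves (2.4).

For Remark 2, take $v$, $S$, and $I_\pm$ as in the proof of Lemma 1, and put $\lambda=\sigma/(2\sqrt k\,\rho_k)$. Under $\theta=\pm\lambda v$, replace the responses in $I_\mp$ by independent draws from the model with parameter $\mp\lambda v$.

The two resulting normal distributions differ only in their means on $S$, by a vector of norm at most $\sigma$. Their total variation distance is thus at most $2\Phi(1/2)-1<.4$. The events $\|T-\lambda v\|<\lambda$ and $\|T+\lambda v\|<\lambda$ are disjoint, so one of them has probability at most $.7$ under its own distribution. ∎

### Proof of Lemma 2

Put $k=p+s$, and draw $2n$ independent uniform points on the unit sphere. Call a set of $k$ of them *bad* if it lies within $\delta$ of a hyperplane through the origin, where $0<\delta\le1$.

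The sphere has a $\delta$-net of at most $C\delta^{-(p-1)}$ points. Every bad set satisfies $|x_iv|\le2\delta$ for some $v$ in this net. A given set is therefore bad with probability at most $C\delta^{k-p+1}$.

For $\delta=c\,n^{-(k-1)/(k-p+1)}$ with $c$ small, the expected number of bad sets is at most $n$. Choose an outcome with at most $n$ bad sets, delete one point from each, and retain $n$ of the remaining points. Then $\rho_k\ge\delta$, and
$$\frac{k-1}{k-p+1}=1+\frac{p-2}{s+1}. \qquad ∎$$
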